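\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)}}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ball}{\mathbb B}
\newcommand{\cball}{\overline{\mathbb B}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Fill}{\operatorname{Fill}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
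\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Id}{\operatorname{Id}}

\begin{document}

\title{\Large\bfseries Locating Theorems by Area Contraction for Differential Inclusions Governed by Maximally Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inclusion $\dot x\in f(x)-A(x)$, $x(0)\in\dom A$, in a real Hilbert space, where $A$ is maximally monotone and $f$ is Lipschitz continuous. We assume that the divergence of $f$ along two-dimensional planes is at most $-W$, with $W\geq0$ lower semicontinuous. We prove that a solution with bounded speed either converges or has its $\omega$-limit set in the zero set of $W$. This covers all bounded solutions when the space is finite dimensional or $A$ is a subdifferential. If $W$ is a positive constant, then every bounded solution converges strongly, without any assumption of compactness or bounded speed. The planar condition is exact: it holds with $W=0$ if and only if bounded solutions converge for every maximally and strongly monotone $A$. These results extend the autonomous convergence theorem of Smith, Li, and Muldowney to nonsmooth and infinite-dimensional dynamics. The proof uses neither a closing lemma nor a center manifold.
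\end{abstract}

\section{Introduction}

Dao, Saoud, and Th\'era \cite{DST}, building on \cite{AE,DKV}, studied the location of the $\omega$-limit set $\omega(x_0)$ of a bounded solution of
\begin{equation}\label{DI}
\dot x(t)\in f(x(t))-A(x(t))\text{~~a.e.~~}t\in[0,+\infty),\quad x(0)=x_0,
\end{equation}
where $A$ is maximally monotone and $f$ is Lipschitz continuous on $\cl(\dom A)$. Their method starts from a Lyapunov-type pair $(V,W)$ and excludes from $\omega(x_0)$ the points where $W>0$. Two questions remain after any result of this kind. What can be done when $f$ is not a gradient and no function $V$ is in sight? When is $\omega(x_0)$ a single point? We address both with a locating theorem whose hypothesis bears on $f$ alone. The part of $V$ is played by the least area of a surface spanning an arc of the solution and its chord.

\subsection{Some background on convergence criteria}

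When $f=0$ and $A=\partial\varphi$, with $\varphi$ proper, lower semicontinuous, convex, and attaining its minimum, the solutions of \eqref{DI} converge weakly \cite{Bruck}, though not always strongly \cite{Baillon}. For general $f$, the usual criteria ask for auxiliary functions adapted to the whole right-hand side; see \cite{AHT,DST,STD} and, for differential equations, \cite{Karafyllis}.

For smooth equations $\dot x=f(x)$ in $\R^n$ there is another approach, which descends from Bendixson's criterion in the plane. Let $\lambda_1\geq\lambda_2$ be the two largest eigenvalues of the symmetric part of $Df$. The sum $\lambda_1+\lambda_2$, already used by Hartman and Olech \cite{HO}, bounds the growth rate of areas. If it is negative, there is no periodic orbit, since the flow would shrink a surface of least area spanning the orbit; see \cite{Muldowney,LM93}. The \emph{autonomous convergence theorem} of Smith \cite{Smith} says much more: under suitable assumptions on the domain, every bounded solution converges to an equilibrium. It was extended by Leonov and Boichenko \cite{LB} and by Li and Muldowney \cite{LM95,LM96}, and it underlies the theory of $2$-contractive systems \cite{WKM}.

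The classical proof has two stages. Pugh's $C^1$ closing lemma \cite{Pugh} shows that $\omega$-limit points are equilibria. A one-dimensional center manifold then shows that there is only one such point. Neither tool applies to \eqref{DI}, whose semiflow is in general neither differentiable nor injective. Even for smooth delay equations, the lack of a closing lemma has been pointed out as the obstacle to deducing convergence from area contraction \cite{AR}. The geometry also changes in the nonsmooth case: the set of equilibria may branch, and it need not be locally compact (Example~\ref{ex:star}).

\subsection{Motivation and main results}

Let $H$ be a real Hilbert space and let $f$ be Lipschitz continuous on a convex set $S\subseteq H$. If $\Theta\subseteq S$ is a nondegenerate triangle and $(e_1,e_2)$ is an orthonormal basis of its direction plane, then
\[
\dv_\Theta f:=\langle\partial_{e_1}f,e_1\rangle+\langle\partial_{e_2}f,e_2\rangle
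\]
is defined almost everywhere on $\Theta$. We write
\begin{equation}\label{B}
\dv_2f\leq-W\text{~~on~~}S
\end{equation}
if $\dv_\Theta f\leq-W$ almost everywhere on every such $\Theta$. For $f\in C^1(\R^n,\R^n)$, this holds with $W=-(\lambda_1+\lambda_2)$. The condition allows one expanding direction at each point, and hence many equilibria.

Suppose that \eqref{B} holds with $W\geq0$ lower semicontinuous on a closed convex set containing a solution of \eqref{DI} with $x_0\in\dom A$. Theorem~\ref{th:main} states the following.
\begin{enumerate}
\item If the solution has bounded speed, then either it converges or $W=0$ on $\omega(x_0)$.
\item If the solution is bounded and $\inf W>0$, then it converges strongly. Its quadratic variation along well-separated times satisfies an estimate whose constant depends neither on $A$ nor on the dimension.
\end{enumerate}
Theorem~\ref{th:converse} shows that no better condition on $f$ exists. The inequality $\dv_2f\leq0$ is equivalent to the convergence of bounded solutions for all maximally and strongly monotone $A$, and also to the absence of nonconstant periodic solutions for all such $A$.

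Both statements above come from Theorem~\ref{th:abstract}, which applies to Lipschitz semiflows that contract area on a closed convex subset of $H$. To our knowledge, convergence under area contraction had not been established for nondifferentiable semiflows, or without compactness.

Several ingredients of the proof are borrowed. The comparison with a surface of nearly least area is that of \cite{Muldowney,LM93}. Closing an orbit segment and integrating forms over it goes back to Schwartzman \cite{Schwartzman}, and the time average in Step~2 is Whitney's device for constructing local sections \cite{Whitney}. The main difficulty is that a solution could travel back and forth while enclosing almost no area. We exclude this by a self-improving inequality for the ratio between the diameter of an arc and the length of its chord.

\subsection{Content of the paper}

Section~\ref{sec2} collects the facts that we need about monotone operators and areas. Section~\ref{sec3} proves the convergence theorem for semiflows. Section~\ref{sec4} derives the locating theorem for \eqref{DI} and its converse, and ends with examples.

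\section{Preliminaries from monotone operator theory and the calculus of areas}\label{sec2}

Open and closed balls are denoted by $\ball(p;r)$ and $\cball(p;r)$, and $\N=\{0,1,\dots\}$. We write $\Lip g$ for the Lipschitz constant of $g$ and $K^\circ$ for the element of minimal norm of a closed convex set $K$. Convergence and $\omega$-limit sets refer to the norm topology.

We use two classical theorems; see \cite{BL}. By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. By Rademacher's theorem, a Lipschitz map from an open subset of $\R^m$ into a Hilbert space is differentiable almost everywhere.

\subsection{Maximally monotone operators}

Let $A:H\rightrightarrows H$ be maximally monotone, let $D:=\cl(\dom A)$, and let $f:D\to H$ be $L$-Lipschitz with $L>0$. The following facts are in \cite[Chapters~II and~III]{Brezis}. The set $D$ is convex. For $x_0\in\dom A$, problem \eqref{DI} has a unique locally Lipschitz solution $x(\cdot;x_0)$, which stays in $\dom A$, and
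\begin{equation}\label{basic}
\|x(t;x_0)-x(t;y_0)\|\leq e^{Lt}\|x_0-y_0\|,\qquad \|\dot x(t;x_0)\|\leq e^{Lt}\|(f(x_0)-A(x_0))^\circ\|.
\end{equation}
The maps $x_0\mapsto x(t;x_0)$ extend by continuity to a semiflow $(\phi_t)_{t\geq0}$ on $D$. Its rest points are the \emph{equilibria}, that is, the points $p$ with $f(p)\in A(p)$. In particular, the limit of a convergent solution is an equilibrium.

If $\dim H<+\infty$, or if $A$ is the subdifferential of a proper lower semicontinuous convex function, then $\phi_t(D)\subseteq\dom A$ for $t>0$. In these two cases the requirement $x_0\in\dom A$ costs nothing in the study of $\omega(x_0)$. Finally, every monotone operator has a maximally monotone extension whose domain lies in the closed convex hull of the original domain \cite[Corollaire~2.1]{Brezis}.

\begin{lemma}\label{lem:speed}
Suppose that $\dim H<+\infty$ or that $A$ is a subdifferential. Then every bounded solution of \eqref{DI} with $x_0\in\dom A$ is Lipschitz continuous on $[0,+\infty)$.
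\end{lemma}
\begin{proof}
By the first inequality in \eqref{basic}, $\|\dot x(t)\|\leq e^L\|\dot x(s)\|$ whenever $t-1\leq s\leq t$ and both derivatives exist. So it suffices to bound $\int_t^{t+1}\|\dot x\|$ uniformly for $t\geq1$. Note that $f(x(\cdot))$ is bounded. For a subdifferential, the bound follows from the smoothing estimate \cite[Th\'eor\`eme~3.6]{Brezis} on $[t-1,t+1]$.

In finite dimension, $\dom A$ contains the relative interior of $D$. Let $(e_i)$ be an orthonormal basis of the direction space of $D$, and choose $z$ and $r>0$ with $z\pm re_i\in\dom A$ for all $i$. Monotonicity between $x(t)$ and these points gives
\[
r|\langle\dot x(t),e_i\rangle|\leq C-\frac{d}{dt}\frac12\|x(t)-z\|^2\quad\text{a.e.},
\]
with $C$ independent of $t$. It remains to integrate.
\end{proof}

The next lemma is the standard convergence of the forward-backward scheme.

\begin{lemma}\label{lem:fb}
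For $h>0$, the map $F_h:=(\Id+hA)^{-1}\circ(\Id+hf)$ sends $D$ into $D$ and is $(1+hL)$-Lipschitz. For every $y\in D$, we have $F_h^k(y)\to\phi_s(y)$ as $h\downarrow0$ and $kh\to s$.
\end{lemma}
\begin{proof}
The first claim holds because resolvents are nonexpansive. For the second, we may therefore assume $y\in\dom A$. For $hL<1$, the map $R_h:=(\Id+h(A-f))^{-1}$ is defined on $H$ and is $(1-hL)^{-1}$-Lipschitz, and $R_h^k(y)\to\phi_s(y)$ by the Crandall--Liggett formula \cite{CL}. Put $y_k:=F_h^k(y)$. Since $\|y_1-y_0\|\leq h\|(f(y)-A(y))^\circ\|$, we have $y_{k+1}-y_k=O(h)$ while $kh$ is bounded. Thus
\[
y_{k+1}=R_h\big(y_k+h(f(y_k)-f(y_{k+1}))\big)=R_h(y_k)+O(h^2),
\]
and $y_k-R_h^k(y)=O(h)$.
\end{proof}

\subsection{Surfaces and filling area}

Let $S\subseteq H$ be closed and convex, and let $\Delta\subseteq\R^2$ be the triangle with vertices $(0,0)$, $(1,0)$, and $(0,1)$. A \emph{path} is a Lipschitz map $[0,1]\to S$, and $[y,z]$ is the affine path from $y$ to $z$. A \emph{surface} is a Lipschitz map $\sigma:\Delta\to S$. Its Jacobian is
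\[
J\sigma:=\big(\|\partial_1\sigma\|^2\|\partial_2\sigma\|^2-\langle\partial_1\sigma,\partial_2\sigma\rangle^2\big)^{1/2}.
\]
If $g$ is Lipschitz on $S$ with values in a Hilbert space, then almost everywhere $\|D(g\circ\sigma)\xi\|\leq\Lip g\,\|D\sigma\,\xi\|$ for all $\xi\in\R^2$. Hence $J(g\circ\sigma)\leq(\Lip g)^2J\sigma$.

We use singular chains with integer coefficients, built from these paths and surfaces. A \emph{cycle} is a $1$-chain with zero boundary. Lipschitz maps $T:S\to S$ act on chains by composition and commute with the boundary. For a $2$-chain $\Sigma=\sum_mn_m\sigma_m$, with distinct $\sigma_m$, a closed set $U\subseteq S$, and a cycle $Z$, we put
\[
|\Sigma|_U:=\sum_m|n_m|\int_{\sigma_m^{-1}(U)}J\sigma_m,\qquad|\Sigma|:=|\Sigma|_S,\qquad\Fill(Z):=\inf\{|\Sigma|:\,\partial\Sigma=Z\}.
\]
The function $\Fill$ is even and subadditive. If $\alpha$ and $\beta$ are Lipschitz maps from $S$ into the same Hilbert space and $\gamma$ is a path, we set
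\[
\int_\gamma\langle\alpha,d\beta\rangle:=\int_0^1\langle\alpha(\gamma(s)),(\beta\circ\gamma)'(s)\rangle\,ds,
\]
and we extend this to $1$-chains by linearity.

\begin{lemma}\label{lem:area}
The following hold.
\begin{enumerate}
\item\label{cone} If a cycle $Z$ has total length at most $\ell$ and lies in $\cball(z;R)$ with $z\in S$, then $\Fill(Z)\leq R\ell/2$.
\item\label{proj} If $Z$ lies in a closed convex set $U\subseteq S$, then the infimum defining $\Fill(Z)$ may be taken over chains in $U$.
\item\label{stokes} If $\alpha$ or $\beta$ vanishes on $S\setminus U$, then $\big|\int_{\partial\Sigma}\langle\alpha,d\beta\rangle\big|\leq2\Lip\alpha\,\Lip\beta\,|\Sigma|_U$.
\item\label{lsc} If surfaces $\sigma_n$ with bounded Lipschitz constants converge pointwise to $\sigma$, then $\int_EJ\sigma\leq\liminf_n\int_EJ\sigma_n$ for every measurable $E\subseteq\Delta$.
\end{enumerate}
\end{lemma}
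\begin{proof}
For \ref{cone}, take the cone over $Z$ with vertex $z$. For \ref{proj}, compose with the projection onto $U$, which is nonexpansive and fixes $Z$.

For \ref{stokes}, it suffices to treat one surface $\sigma$. Put $a:=\alpha\circ\sigma$ and $b:=\beta\circ\sigma$. Green's formula for Lipschitz functions, applied to each coordinate in an orthonormal basis, gives
\[
\int_{\partial\sigma}\langle\alpha,d\beta\rangle=\int_\Delta\big(\langle\partial_1a,\partial_2b\rangle-\langle\partial_2a,\partial_1b\rangle\big).
\]
The integrand is unchanged by a rotation of $\R^2$, so at a given point we may assume $\partial_1\sigma\perp\partial_2\sigma$. Its absolute value is then at most $2\Lip\alpha\,\Lip\beta\,J\sigma$. It vanishes almost everywhere outside $\sigma^{-1}(U)$, because the derivative of a Lipschitz map vanishes almost everywhere on its zero set.

For \ref{lsc}, recall that $J\sigma$ is the $\ell^2$ norm of the $2\times2$ minors of $D\sigma$ in an orthonormal basis. Each minor of $D\sigma_n$ converges weakly$^*$ in $L^\infty$ to the corresponding minor of $D\sigma$ \cite[Chapter~8]{Dacorogna}. Apply weak lower semicontinuity of the norm to finitely many minors, and then use monotone convergence.
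\end{proof}

\section{Location via area contraction}\label{sec3}

This section concerns a general semiflow, that is, a semigroup of maps with continuous orbits. No generator is needed.

\vskip 2mm
\textbf{Blanket assumptions.} The following are in force in this section.
\begin{enumerate}[label={(A\arabic*)}]
\item\label{A1} $(\phi_t)_{t\geq0}$ is a semiflow on a closed convex set $S\subseteq H$, and $\tau>0$ and $M\geq1$ are such that $\Lip\phi_t\leq M$ for all $t\in[0,\tau]$.
\item\label{A2} $U\subseteq S$ is closed and convex, $q\in(0,1)$, and every surface $\sigma$ in $S$ satisfies
\[
J(\phi_\tau\circ\sigma)\leq J\sigma\text{~~a.e. on~}\Delta,\qquad J(\phi_\tau\circ\sigma)\leq q\,J\sigma\text{~~a.e. on~}\sigma^{-1}(U).
\]
\item\label{A3} The orbit $x(t):=\phi_t(x_0)$ is locally Lipschitz on $[0,+\infty)$.
\end{enumerate}

\begin{theorem}\label{th:abstract}
Under \ref{A1}--\ref{A3}, the following hold.
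\begin{enumerate}
\item\label{global} Suppose that $U=S$ and that $x(\cdot)$ is bounded. Then $x(t)$ converges to a point $x_\infty$. Moreover, there is a constant $C$, depending only on $M$ and $q$, such that
\begin{equation}\label{QV}
\sum_n\|x(t_{n+1})-x(t_n)\|^2\leq C\Big(\|x_0-x_\infty\|^2+\Big(\int_0^\tau\|\dot x(t)\|\,dt\Big)^2\Big)
\end{equation}
whenever $t_0\geq0$ and $t_{n+1}\geq t_n+\tau$ for all $n$.
\item\label{local} Suppose that $p\in\omega(x_0)$ and $r>0$ satisfy $U=S\cap\cball(p;6r)$ and $\tau\|\dot x(t)\|\leq r$ for almost every $t\geq0$. Then $x(t)\to p$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\phi_\tau$ is the restriction of a differentiable map, then \ref{A2} holds with $U=S$ as soon as the second exterior power of $D\phi_\tau(y)$ has norm at most $q$ for all $y\in S$. The time $\tau$ may be large. So part~\ref{global} applies to any criterion that yields uniform decay of areas on a closed convex invariant set.
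\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:abstract}]
We prove both parts together. After rescaling time, $\tau=1$. Put $T:=\phi_1$, $x_k:=x(k)$, and $\gamma_k(s):=x(k+s)$ for $s\in[0,1]$, so that $T\gamma_k=\gamma_{k+1}$. For integers $0\leq i<j$, consider the cycle
\[
Z_{ij}:=\gamma_i+\dots+\gamma_{j-1}-[x_i,x_j].
\]
The function $\rho(y):=\max_{0\leq s\leq1}\|\phi_s(y)-y\|$ is $(M+1)$-Lipschitz on $S$, and
\begin{equation}\label{rho}
\rho(\phi_s(y))\leq M\rho(y)\quad\text{for all }s\in[0,1].
\end{equation}
Define nonnegative numbers by
\[
\rho_k:=\rho(x_k),\qquad a_k:=\Fill(Z_{k,k+1}),\qquad\mu_k^2:=a_k+\rho_k^2,\qquad d_{ij}^2:=\|x_i-x_j\|^2+\mu_i^2+\mu_j^2.
\]
If $\gamma_k$ has length $\ell_k$, then Lemma~\ref{lem:area}\ref{cone} gives
\begin{equation}\label{ak}
\rho_k\leq\ell_k\quad\text{and}\quad a_k\leq\ell_k^2.
\end{equation}

In case~\ref{global}, we set $I=I':=\N$, $\chi:=1$, $w_k:=1$, and $v(y):=y$. In case~\ref{local}, where $\ell_k\leq r$ for all $k$, we set
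\begin{gather*}
I:=\{k:\,\|x_k-p\|<2r\},\qquad I':=\{k:\,\|x_k-p\|<4r\},\\
\chi(y):=\min\{1,(6-\|y-p\|/r)^+\},\qquad w_k:=(3-\|x_k-p\|/r)^+,\qquad v(y):=(r-\|y-p\|)^+.
\end{gather*}
In both cases $v$ is $1$-Lipschitz, and $\chi$ and $v$ vanish on $S\setminus U$. If $k\in I$, then $w_k\geq1$. If $k\notin I$, then $v$ vanishes on $\gamma_k$ and on $[x_k,x_{k+1}]$.

The letter $C$ denotes constants that are independent of all indices. In case~\ref{global}, they depend only on $M$ and $q$.

\smallskip
\emph{Step 1. Integrals over $Z_{ij}$ are controlled by the endpoints.} We claim that, if $\alpha$ or $\beta$ vanishes on $S\setminus U$, then
\begin{equation}\label{step1}
\Big|\int_{Z_{ij}}\langle\alpha,d\beta\rangle\Big|\leq C\Lip\alpha\,\Lip\beta\;d_{ij}^2.
\end{equation}
Indeed, $Z_{ij}-TZ_{ij}=Z_{i,i+1}-Z_{j,j+1}+Y$, where
\[
Y:=[x_i,x_{i+1}]+T[x_i,x_j]-[x_j,x_{j+1}]-[x_i,x_j]
\]
is a closed loop of length at most $\rho_i+\rho_j+(M+1)\|x_i-x_j\|$. By Lemma~\ref{lem:area}\ref{cone}, $\Fill(Z_{ij}-TZ_{ij})\leq Cd_{ij}^2$.

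Given $\eta>0$, choose $\Sigma$ with $\partial\Sigma=Z_{ij}$ and $|\Sigma|\leq\Fill(Z_{ij})+\eta$. By \ref{A2},
\[
\Fill(TZ_{ij})\leq|T\Sigma|\leq|\Sigma|-(1-q)|\Sigma|_U.
\]
Therefore
\[
(1-q)|\Sigma|_U\leq\Fill(Z_{ij})-\Fill(TZ_{ij})+\eta\leq Cd_{ij}^2+\eta.
\]
Now apply Lemma~\ref{lem:area}\ref{stokes} and let $\eta\downarrow0$.

\smallskip
\emph{Step 2. A bound on the displacements.} We show that
\begin{equation}\label{step2}
\sum_{k\in I',\ i\leq k\leq j}\rho_k^2\leq Cd_{ij}^2.
\end{equation}
Define $E,\beta:S\to L^2(0,1;H)$ by
\[
E(y)(s):=\phi_s(y)-y,\qquad\beta(y)(s):=\int_0^s\phi_{s'}(y)\,ds'.
\]
Then $\Lip E\leq M+1$, $\Lip\beta\leq M$, and $\frac{d}{dt}\beta(x(t))=E(x(t))$. We also have
\begin{equation}\label{Erho}
\|E(y)\|\leq\rho(y)\leq2(M+1)^2\|E(y)\|.
\end{equation}
The first inequality is clear. For the second, let $s\leq1/2$ and average
\[
\|\phi_s(y)-y\|\leq M\|\phi_{s'}(y)-y\|+\|\phi_{s+s'}(y)-y\|
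\]
over $s'\in[0,1/2]$. This gives $\|\phi_s(y)-y\|\leq2(M+1)\|E(y)\|$. Then use $\|\phi_{2s}(y)-y\|\leq(M+1)\|\phi_s(y)-y\|$.

The map $\alpha:=\chi E$ is Lipschitz and vanishes on $S\setminus U$. On the chord $[x_i,x_j]$ we have $\|\alpha\|\leq\rho_i+(M+1)\|x_i-x_j\|$, so the integral of $\langle\alpha,d\beta\rangle$ over the chord is at most $Cd_{ij}^2$ in absolute value. Hence \eqref{step1} yields
\[
\int_i^j\chi(x(t))\|E(x(t))\|^2\,dt\leq Cd_{ij}^2.
\]
If $k\in I'$ and $i<k\leq j$, then $\chi(x(t))=1$ on $[k-1,k]$. By \eqref{rho} and \eqref{Erho}, $\rho_k^2\leq C\int_{k-1}^k\|E(x(t))\|^2\,dt$. Summing over $k$ and using $\rho_i\leq d_{ij}$, we obtain \eqref{step2}.

\smallskip
\emph{Step 3. A bound on the small loops.} We improve \eqref{step2} to
\begin{equation}\label{step3}
\sum_{k\in I,\ i\leq k\leq j}\mu_k^2\leq Cd_{ij}^2.
\end{equation}
The cycle $Z_{k+1,k+2}-TZ_{k,k+1}=T[x_k,x_{k+1}]-[x_{k+1},x_{k+2}]$ is a closed loop of length at most $2M\rho_k$. By \ref{A2} and Lemma~\ref{lem:area}\ref{cone}--\ref{proj},
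\begin{equation}\label{rec}
a_{k+1}\leq qa_k+C\rho_k^2\quad\text{whenever $\gamma_k$ lies in $U$.}
\end{equation}
We claim that $b_k:=w_k^2a_k$ satisfies
\begin{equation}\label{recb}
b_{k+1}\leq\sqrt q\,b_k+C\rho_k^2\,\mathbf 1_{I'}(k).
\end{equation}
In case~\ref{global}, this follows from \eqref{rec}. In case~\ref{local}, we may assume $w_{k+1}>0$. Then $\gamma_k$ lies in $\ball(p;4r)$, so $k\in I'$ and \eqref{rec} applies. Since $w_{k+1}\leq w_k+\rho_k/r$, we have $w_{k+1}^2\leq q^{-1/2}w_k^2+C\rho_k^2$. Together with $a_k\leq r^2$ and $w_{k+1}\leq3$, this proves \eqref{recb}.

Summing \eqref{recb} over $i\leq k<j$ and using \eqref{step2}, we get
\[
(1-\sqrt q)\sum_{k=i}^jb_k\leq b_i+Cd_{ij}^2\leq Cd_{ij}^2.
\]
As $I\subseteq I'$ and $a_k\leq b_k$ for $k\in I$, inequality \eqref{step3} follows.

We can now replace the orbit by the polygon
\[
P_{ij}:=\sum_{k=i}^{j-1}[x_k,x_{k+1}]-[x_i,x_j]=Z_{ij}-\sum_{k=i}^{j-1}Z_{k,k+1}.
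\]
Let $\alpha$ be any Lipschitz map with values in the same space as $v$. The integral of $\langle\alpha,dv\rangle$ over $Z_{k,k+1}$ is zero for $k\notin I$. For $k\in I$, its absolute value is at most $2a_k\Lip\alpha$, by Lemma~\ref{lem:area}\ref{stokes}. So \eqref{step1} and \eqref{step3} give
\begin{equation}\label{poly}
\Big|\int_{P_{ij}}\langle\alpha,dv\rangle\Big|\leq C\Lip\alpha\;d_{ij}^2.
\end{equation}

\smallskip
\emph{Step 4. A test map that detects oscillations.} Put $v_k:=v(x_k)$ and
\[
\osc_{kl}:=\diam\{v_k,v_{k+1},\dots,v_l\}.
\]
Fix $N\geq1$, and let $Q$ be the least number in $[1,+\infty)$ such that
\[
\osc_{kl}\leq Q\,d_{kl}\quad\text{for all }0\leq k<l\leq N.
\]
This number exists: if $d_{kl}=0$, then $\rho_k=0$, so the orbit is constant from time $k$ on. We claim that, for all integers $0\leq i=k_0<k_1<\dots<k_m=j\leq N$,
\begin{equation}\label{step4}
\sum_{n=0}^{m-1}\|v_{k_{n+1}}-v_{k_n}\|^2\leq C_1Q\,d_{ij}^2,
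\end{equation}
where the constant $C_1\geq1$ does not depend on $N$ or $Q$.

Write $v_{k_{n+1}}-v_{k_n}=\delta_n\xi_n$ with $\delta_n\geq0$ and $\|\xi_n\|=1$. Let $\theta_n(s):=(\min\{s,\delta_n-s\})^+$, and set
\[
u_k:=\theta_n\big(\langle v_k-v_{k_n},\xi_n\rangle\big)\,\xi_n\quad\text{for }k_n\leq k\leq k_{n+1}.
\]
This is consistent, because the formula gives $0$ at both ends of each block $[k_n,k_{n+1}]$. If $k<l$ lie in one block, then $\|u_k-u_l\|\leq\|v_k-v_l\|$. Otherwise, compare $u_k$ with the zero value at the right end of its block, and $u_l$ with the zero value at the left end of its block. Both ends lie in $[k,l]$. In either case,
\[
\|u_k-u_l\|\leq2\osc_{kl}\leq2Q\,d_{kl}.
\]

Let $(\mathbf e_k)_{0\leq k\leq N}$ be the standard basis of $\R^{N+1}$. For $k<l$, the points $(x_k,\mu_k\mathbf e_k)$ and $(x_l,\mu_l\mathbf e_l)$ of $H\times\R^{N+1}$ are at distance $d_{kl}$. By Kirszbraun's theorem, there is a $2Q$-Lipschitz map $\widehat\alpha$ on $H\times\R^{N+1}$ with $\widehat\alpha(x_k,\mu_k\mathbf e_k)=u_k$ for $i\leq k\leq j$. The map $\alpha:=\widehat\alpha(\cdot,0)$ satisfies
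\[
\Lip\alpha\leq2Q\quad\text{and}\quad\|\alpha(x_k)-u_k\|\leq2Q\mu_k.
\]

Fix a block, put $s_k:=\langle v_k-v_{k_n},\xi_n\rangle$, and let $k_n\leq k<k_{n+1}$. The segment $[x_k,x_{k+1}]$ has length at most $\mu_k$, and $\|\alpha-u_k\|\leq4Q\mu_k$ on it. Since $\theta_n$ is $1$-Lipschitz and $|s_{k+1}-s_k|\leq\mu_k$,
\[
\int_{[x_k,x_{k+1}]}\langle\alpha,dv\rangle\geq\theta_n(s_k)(s_{k+1}-s_k)-4Q\mu_k^2\geq\int_{s_k}^{s_{k+1}}\theta_n(s)\,ds-5Q\mu_k^2.
\]
If $k\notin I$, both integrals vanish and the error term can be dropped. Over the block, the integrals of $\theta_n$ add up to $\int_0^{\delta_n}\theta_n=\delta_n^2/4$.

Finally, $u_i=0$, so $\|\alpha\|\leq2Q(\mu_i+\|x_i-x_j\|)\leq4Qd_{ij}$ on the chord $[x_i,x_j]$. Altogether,
\[
\frac14\sum_n\delta_n^2\leq\int_{P_{ij}}\langle\alpha,dv\rangle+4Q\,d_{ij}^2+5Q\sum_{k\in I,\ i\leq k<j}\mu_k^2.
\]
By \eqref{poly} and \eqref{step3}, this proves \eqref{step4}.

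\smallskip
\emph{Step 5. Self-improvement.} Any two distinct indices in $[i,j]$ are consecutive points of some partition of $[i,j]$. So \eqref{step4} gives $\osc_{ij}\leq\sqrt{C_1Q}\,d_{ij}$ for all $0\leq i<j\leq N$. By the minimality of $Q$, we have $Q\leq\sqrt{C_1Q}$, that is, $Q\leq C_1$. Since $N$ was arbitrary,
\begin{equation}\label{step5}
\sum_{n=0}^{m-1}\|v_{k_{n+1}}-v_{k_n}\|^2\leq C_1^2\,d_{ij}^2\quad\text{whenever }i\leq k_0<\dots<k_m\leq j.
\end{equation}

\smallskip
\emph{Step 6. Convergence.} We first check that $d_\infty:=\liminf_{j\to+\infty}d_{0j}$ is finite. In case~\ref{global}, $(x_k)$ and $(\rho_k)$ are bounded, and so is $(a_k)$, by \eqref{rec}. In case~\ref{local}, $\mu_k^2\leq2r^2$ by \eqref{ak}, and $I$ is infinite because $p\in\omega(x_0)$.

Taking $i=0$ in \eqref{step3} and \eqref{step5}, we obtain
\begin{equation}\label{step6}
\sum_{k\in I}\mu_k^2\leq Cd_\infty^2\quad\text{and}\quad\sum_n\|v_{k_{n+1}}-v_{k_n}\|^2\leq Cd_\infty^2
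\end{equation}
for every strictly increasing sequence $(k_n)$. The second inequality forces $(v_k)$ to be a Cauchy sequence.

In case~\ref{global}, $x_k=v_k$ converges to a point $x_\infty$ and $\rho_k\to0$. Thus $x(t)\to x_\infty$, and $d_\infty^2\leq\|x_0-x_\infty\|^2+2\ell_0^2$. Given times $t_n$ as in the statement, the integers $k_n:=\lfloor t_n\rfloor$ are strictly increasing and $\|x(t_n)-x_{k_n}\|\leq\mu_{k_n}$. So \eqref{QV} follows from \eqref{step6}.

In case~\ref{local}, take $t_n\to+\infty$ with $x(t_n)\to p$. Then $k_n:=\lfloor t_n\rfloor\in I$ for large $n$, so $\mu_{k_n}\to0$ and $x_{k_n}\to p$. The limit of $(v_k)$ is therefore $v(p)=r$, which means that $x_k\to p$. Hence $k\in I$ for all large $k$, so $\rho_k\to0$ and $x(t)\to p$.
\end{proof}

\section{Location via planar divergence}\label{sec4}

We return to \eqref{DI}, with $A$, $D$, $f$, $L$, and $(\phi_t)$ as in Section~\ref{sec2}. The set $S$ in our main theorem is not assumed to be invariant. It may be the closed convex hull of the solution under study.

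\begin{theorem}\label{th:main}
Let $S\subseteq D$ be closed and convex, let $W:S\to[0,+\infty)$ be lower semicontinuous, and suppose that $\dv_2f\leq-W$ on $S$. Let $x_0\in\dom A$ be such that the solution $x(\cdot)=x(\cdot;x_0)$ of \eqref{DI} stays in $S$.
\begin{enumerate}
\item\label{m1} Suppose that $x(\cdot)$ is Lipschitz continuous on $[0,+\infty)$. Then either $x(t)$ converges to an equilibrium, or
\[
\omega(x_0)\subseteq\{y\in S:\,W(y)=0\}.
\]
The Lipschitz assumption holds for every bounded solution if $\dim H<+\infty$ or $A$ is a subdifferential.
\item\label{m2} Suppose that $W\geq c>0$ on $S$ and that $x(\cdot)$ is bounded. Then $x(t)$ converges to an equilibrium $x_\infty$. Moreover,
\[
\sum_n\|x(t_{n+1})-x(t_n)\|^2\leq C\big(\|x_0-x_\infty\|^2+L^{-2}\|(f(x_0)-A(x_0))^\circ\|^2\big)
\]
whenever $t_0\geq0$ and $t_{n+1}\geq t_n+1/L$, where $C$ depends only on $c/L$.
\end{enumerate}
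\end{theorem}

The link with Section~\ref{sec3} is a nonsmooth form of Liouville's formula, in which $W$ may change sign.

\begin{proposition}\label{prop:liouville}
Let $W:D\to\R$ be lower semicontinuous and bounded below, and suppose that $\dv_2f\leq-W$ on $D$. Then, for every surface $\sigma$ in $D$ and every $t>0$,
\begin{equation}\label{liouville}
J(\phi_t\circ\sigma)\leq\exp\Big(-\int_0^tW(\phi_s\circ\sigma)\,ds\Big)J\sigma\quad\text{a.e. on }\Delta.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1.} We show that, for every $h>0$,
\begin{equation}\label{onestep}
J(\sigma+hf\circ\sigma)\leq\exp\big(-hW(\sigma)+h^2L^2\big)J\sigma\quad\text{a.e.}
\end{equation}
Let $z$ be an interior point of $\Delta$ at which $\sigma$ and $f\circ\sigma$ are differentiable. If $J\sigma(z)=0$, both sides vanish. Otherwise, $\Lambda:=D\sigma(z)$ maps $\R^2$ onto a plane $P$, and $D(f\circ\sigma)(z)=B\Lambda$ for a linear map $B:P\to H$ with $\|B\|\leq L$. Let $\tr_PB$ be the trace of $B$ followed by the orthogonal projection onto $P$. We claim that $\tr_PB\leq-W(\sigma(z))$.

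For small $\varepsilon>0$, let $\Lambda_\varepsilon$ be the linear map such that $\sigma(z)+\varepsilon\Lambda_\varepsilon\xi=\sigma(z+\varepsilon\xi)$ at the three vertices $\xi$ of $\Delta$. Then $\Lambda_\varepsilon\to\Lambda$, and $\Theta_\varepsilon:=\sigma(z)+\varepsilon\Lambda_\varepsilon\Delta$ is a nondegenerate triangle in $D$. Uniformly in $\xi\in\Delta$, we have $\sigma(z)+\varepsilon\Lambda_\varepsilon\xi=\sigma(z+\varepsilon\xi)+o(\varepsilon)$. As $f$ is Lipschitz, the maps
\[
g_\varepsilon(\xi):=\varepsilon^{-1}\big(f(\sigma(z)+\varepsilon\Lambda_\varepsilon\xi)-f(\sigma(z))\big)
\]
converge uniformly to $B\Lambda$. By the divergence theorem, the mean $G_\varepsilon$ of $Dg_\varepsilon$ over $\Delta$ tends to $B\Lambda$.

The mean of $\dv_{\Theta_\varepsilon}f$ over $\Theta_\varepsilon$ equals $\tr\big((\Lambda_\varepsilon^*\Lambda_\varepsilon)^{-1}\Lambda_\varepsilon^*G_\varepsilon\big)$, so it tends to $\tr_PB$. By hypothesis this mean is at most $-\inf_{\Theta_\varepsilon}W$. The claim follows from the lower semicontinuity of $W$.

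Now let $(e_1,e_2)$ be an orthonormal basis of $P$. At the point $z$,
\[
\frac{J(\sigma+hf\circ\sigma)}{J\sigma}\leq\frac12\sum_{i=1}^2\|e_i+hBe_i\|^2\leq1+h\tr_PB+h^2L^2,
\]
which gives \eqref{onestep}.

\emph{Step 2.} The resolvent $(\Id+hA)^{-1}$ is nonexpansive, so it does not increase Jacobians. Take $h=t/n$ and apply \eqref{onestep} to the surfaces $F_h^k\circ\sigma$ for $0\leq k<n$. This gives
\[
J(F_h^n\circ\sigma)\leq\exp\Big(-\int_0^tW\big(F_h^{\lfloor s/h\rfloor}\circ\sigma\big)\,ds+thL^2\Big)J\sigma\quad\text{a.e.}
\]
The right-hand side is bounded uniformly in $n$. By Lemma~\ref{lem:fb}, the lower semicontinuity of $W$, and Fatou's lemma, its upper limit is at most the right-hand side of \eqref{liouville}. The surfaces $F_h^n\circ\sigma$ have bounded Lipschitz constants and converge pointwise to $\phi_t\circ\sigma$. Integrating over an arbitrary measurable subset of $\Delta$, and using Lemma~\ref{lem:area}\ref{lsc} and Fatou's lemma once more, we obtain \eqref{liouville}.
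\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The restriction of $A$ to $S$ has a maximally monotone extension $\widetilde A$ with domain in $S$, and $x(\cdot)$ also solves \eqref{DI} for $\widetilde A$. We replace $S$ by $\cl(\dom\widetilde A)$ and let $(\phi_t)$ be the semiflow of $f-\widetilde A$. Then \ref{A1} holds for every $\tau$ with $M=e^{L\tau}$, and \ref{A3} holds as well. By Proposition~\ref{prop:liouville}, no $\phi_t$ increases Jacobians.

\ref{m1} Suppose that $p\in\omega(x_0)$ and $W(p)>0$. The map $(s,y)\mapsto\phi_s(y)$ is continuous and $W$ is lower semicontinuous. Hence there are $r,\tau>0$ such that $W(\phi_s(y))\geq W(p)/2$ for all $s\in[0,\tau]$ and all $y\in U:=S\cap\cball(p;6r)$. Decreasing $\tau$, we may assume $\tau\Lip x\leq r$. By \eqref{liouville}, \ref{A2} holds with $q=e^{-\tau W(p)/2}$, and Theorem~\ref{th:abstract}\ref{local} gives $x(t)\to p$. The last assertion is Lemma~\ref{lem:speed}.

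\ref{m2} Apply Theorem~\ref{th:abstract}\ref{global} with $\tau=1/L$, $M=e$, and $q=e^{-c/L}$. The integral in \eqref{QV} is estimated by \eqref{basic}, used for the original operator $A$.
\end{proof}

A Lyapunov pair can compensate for regions where areas grow. For smooth equations this idea is due to Leonov; see \cite{LB}.

\begin{corollary}\label{cor:pair}
Let $V:D\to\R$ be bounded and let $W_0:D\to\R$ be bounded and continuous. Suppose that
\[
\forall y\in D,\ \forall t\geq0,\quad V(\phi_t(y))+\int_0^tW_0(\phi_s(y))\,ds\leq V(y),
\]
and that $\dv_2f\leq W_0-c$ on $D$ for some $c>0$. Then every bounded solution of \eqref{DI} with $x_0\in\dom A$ converges to an equilibrium.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:liouville} with $W=c-W_0$, the map $\phi_\tau$ multiplies Jacobians by at most $\exp(\sup V-\inf V-c\tau)$. Choose $\tau$ large and apply Theorem~\ref{th:abstract}\ref{global}.
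\end{proof}

We now prove that the planar condition is exact.

\begin{theorem}\label{th:converse}
Let $S\subseteq H$ be nonempty, closed, and convex, and let $f:S\to H$ be $L$-Lipschitz with $L>0$. Let $\mathcal A$ be the class of maximally monotone operators that are strongly monotone and have their domain in $S$. The following are equivalent.
\begin{enumerate}
\item\label{c1} $\dv_2f\leq0$ on $S$.
\item\label{c2} For every $A\in\mathcal A$, every bounded solution of \eqref{DI} with $x_0\in\dom A$ converges.
\item\label{c3} For every $A\in\mathcal A$, every periodic solution of \eqref{DI} with $x_0\in\dom A$ is constant.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume \ref{c1} and let $A\in\mathcal A$. For some $\varepsilon>0$, the operator $A-\varepsilon\Id$ is maximally monotone. Since $\dv_2(f-\varepsilon\Id)\leq-2\varepsilon$, Theorem~\ref{th:main}\ref{m2} gives \ref{c2}. Clearly \ref{c2} implies \ref{c3}.

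Suppose that \ref{c1} fails. Then some triangle $\Theta\subseteq S$ has a relative interior point at which $f|_\Theta$ is differentiable and $\dv_\Theta f>0$. After a translation, this point is $0$. Let $P$ be the plane of $\Theta$, let $\pi$ be the orthogonal projection onto $P$, and let $K\subseteq\Theta$ be a closed disc with center $0$ and radius $r>0$. The map $g:=\pi(f-f(0))$, restricted to $K$, has a derivative $B$ at $0$ with $\tr B>0$.

Let $\mathsf J$ be a quarter turn on $P$, extended by zero on $P^\perp$. Fix $\varepsilon$ with $0<2\varepsilon<\tr B$, and set
\[
A(y):=f(0)+\varepsilon y-2L\,\mathsf Jy+N_K(y),
\]
where $N_K$ is the normal cone to $K$ in $H$. Then $A\in\mathcal A$. On $K$, inclusion \eqref{DI} reads
\[
\dot x=g(x)-\varepsilon x+2L\,\mathsf Jx-\lambda(t)x,
\]
where $\lambda(t)\geq0$ vanishes when $\|x(t)\|<r$.

A solution starting away from $0$ never reaches $0$. Its angular velocity lies in $[L,3L]$, because $\|g(x)\|\leq L\|x\|$. So the first return to a fixed ray defines a continuous map $\Pi:(0,r]\to(0,r]$. The linearization at $0$ also has positive angular velocity, and its trace is $\tr B-2\varepsilon>0$. It is therefore an unstable focus, and $\Pi(s)>s$ for small $s$. Since $\Pi(r)\leq r$, the map $\Pi$ has a fixed point. This yields a nonconstant periodic solution, so \ref{c3} fails.
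\end{proof}

Our first example shows that a reduction to a center manifold is impossible under the hypotheses of Theorem~\ref{th:main}.

\begin{example}[Branching equilibria]\label{ex:star}
On $H=\ell^2$, let $G(y)_i:=(y_i-\sup_{j\neq i}y_j^+)^+$ and $f:=G-\Id$. At most one coordinate of $G(y)$ is nonzero, and each coordinate is $\sqrt2$-Lipschitz. If $G(y)_i>0$ and $G(z)_j>0$ with $i\neq j$, then
\[
G(y)_i+G(z)_j\leq(y_i-y_j)+(z_j-z_i)\leq\sqrt2\,\|y-z\|.
\]
Hence $\Lip G\leq\sqrt2$. On any triangle, the derivative of $G$ has rank at most one almost everywhere, so $\dv_2f\leq\sqrt2-2<0$. Thus Theorem~\ref{th:main}\ref{m2} applies for every $A$. For $A=0$, the set of equilibria is the union of the nonnegative coordinate half-axes, which is not locally compact. In $\R^n$, the same formula gives $n$ half-lines of equilibria meeting at the origin.
\end{example}

\begin{example}[Diode networks with one active element]\label{ex:circuit}
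Let $n\geq2$, $R>0$, $\gamma\geq0$, and let $b\in\R^n$ be a unit vector. Consider
\[
\dot x\in-Rx+\gamma\tanh(\langle b,x\rangle)\,b-A(x).
\]
Here $x$ lists the currents in $n$ unit inductors with series resistance $R$. The second term is a saturating negative resistance, and $A$ collects constant sources, lossless couplings, and diodes. All solutions are bounded, since $\tanh$ is bounded. For $\gamma>R$ and $A=0$ there are three equilibria.

We claim that \emph{all solutions converge for every maximally monotone $A$ if and only if $\gamma\leq2R$}. Indeed, \eqref{B} holds with
\[
W(y)=2R-\gamma\cosh^{-2}\langle b,y\rangle.
\]
For $\gamma<2R$, apply Theorem~\ref{th:main}\ref{m2}. For $\gamma=2R$, Theorem~\ref{th:main}\ref{m1} places the $\omega$-limit set of a nonconvergent solution in $b^\perp$, where $f(y)=-Ry$. This compact set satisfies $\phi_t(\omega(x_0))=\omega(x_0)$, so $\diam\omega(x_0)\leq e^{-Rt}\diam\omega(x_0)$. It is then a single point, a contradiction. For $\gamma>2R$, the divergence along a plane containing $0$ and $b$ is positive near $0$, and Theorem~\ref{th:converse} provides an operator $A$ with a nonconstant periodic solution.
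\end{example}

\begin{example}[Parabolic variational inequalities]
Let $\Omega\subseteq\R^m$ be a bounded domain and let $H=L^2(\Omega)$. Denote by $\nu_1<\nu_2$ the first two Dirichlet eigenvalues and by $e$ a first eigenfunction of norm one. Let $\psi$ be lower semicontinuous, convex, proper, and finite at some point of $H_0^1(\Omega)$. Put $\mathcal E(u):=\frac12\int_\Omega|\nabla u|^2+\psi(u)$ on $H_0^1(\Omega)$, and $\mathcal E:=+\infty$ elsewhere. Consider
\[
\dot u\in G(u)-\partial\mathcal E(u),
\]
where $G:H\to H$ is Lipschitz and $\langle G(u)-G(u'),u-u'\rangle\leq\kappa\|u-u'\|^2$. The map $G$ need not be local, order preserving, or a gradient.

Let $Bu:=\nu_2u-(\nu_2-\nu_1)\langle u,e\rangle e$. The function $\varphi(u):=\mathcal E(u)-\frac12\langle Bu,u\rangle$ is convex, and the inclusion is \eqref{DI} with $A=\partial\varphi$ and $f=G-B$. We have $\dv_2f\leq2\kappa-\nu_1-\nu_2$. So every bounded solution converges in $L^2(\Omega)$ when $\kappa<(\nu_1+\nu_2)/2$, whereas the usual contraction argument needs $\kappa<\nu_1$.
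\end{example}

\begin{example}[A nonsmooth and nonconvex DIN system]
Let $\alpha,\beta>0$, $\mathsf a:=\alpha-1/\beta$, and $\mathsf b:=1/\beta$. The system $\ddot x+\alpha\dot x+\beta\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0$ of \cite{AABR}, also considered in \cite{DST}, has the first-order form
\[
\dot x\in-\beta\,\partial\Phi(x)-\mathsf ax-\mathsf by,\qquad\dot y=-\mathsf ax-\mathsf by.
\]
Take $\Phi(x)=\varphi(x)+\frac12\langle Bx,x\rangle$ on $\R^n$, $n\geq2$, and $\partial\Phi:=\partial\varphi+B$. Here $\varphi$ is any proper lower semicontinuous convex function, and $B$ is symmetric with smallest eigenvalues $\nu_1\leq\nu_2$. Suppose that
\[
\alpha+\beta\nu_1>0\quad\text{and}\quad\beta^2(\nu_1+\nu_2)>2(1-\alpha\beta)>0.
\]
These conditions allow $\nu_1<0$. In the variables $x$ and $y\sqrt{-\mathsf b/\mathsf a}$, the coupling terms are skew. The symmetric part of the linear field is then $\operatorname{diag}(-\beta B-\mathsf a\Id,-\mathsf b\Id)$, and the sum of any two of its eigenvalues is negative. By Theorem~\ref{th:main}\ref{m2}, every bounded solution converges, and $x(t)$ tends to a critical point of $\Phi$. No {\L}ojasiewicz inequality is assumed.
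\end{example}

\section{Conclusion}

Bendixson's test, applied to $f$ on all two-dimensional planes, locates the $\omega$-limit set of any nonconvergent solution of \eqref{DI} with bounded speed, whatever the maximally monotone operator. When the test holds with a uniform margin, bounded solutions starting in $\dom A$ converge strongly. When it fails, some maximally and strongly monotone operator produces a periodic orbit.

Two cases are not covered, and both require an infinite-dimensional space and an operator that is not a subdifferential. The first is that of weak solutions that never enter $\dom A$, whose arcs need not be rectifiable. The second is that of bounded solutions with unbounded speed when $\inf W=0$. We do not know whether the conclusions persist in these cases.

\end{document}
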